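# Estimating typical fidelities with constant-depth circuits on a line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the depth of a measurement circuit controls the cost of estimating fidelities and other low-rank observables. The circuits are noiseless, use no ancillas, and act on a line of $n$ qubits, with $n$ even and large. The target is Haar-typical, while the measured state is arbitrary. We prove that two layers of nearest-neighbor gates suffice to estimate the fidelity to additive error $\epsilon$ from $\mathrm{poly}(1/\epsilon)$ copies, independently of $n$. For small $\epsilon\ge2^{-n}$ and depth $2\le L\le n$, the sample complexity is $\epsilon^{-2-2^{-\Theta(L)}}$ up to constant factors. Depth $\Theta(\log\log(1/\epsilon))$ is therefore necessary and sufficient for the rate $O(\epsilon^{-2})$. With at most one layer, the cost is $n^{\Theta(\log(1/\epsilon))}$ for small $\epsilon\ge2^{-\sqrt n}$. The lower bounds allow adaptivity between copies. The results extend to typical projectors of rank up to $2^{n/4}$, and the upper bound for $L\ge2$ also covers most outputs of random circuits of linear depth. The estimator extrapolates the cross-entropy scores of classically correlated shallow circuits to the score of a global random Clifford circuit.

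## I. Introduction

The fidelity of a prepared state $\rho$ with a target $|\psi\rangle$ is a standard figure of merit for quantum devices. It can be measured by undoing the preparation of $|\psi\rangle$, but that measurement is as demanding as the experiment under test. One would like to use a much shallower circuit.

Wu, Kong, Yan, Wei and Liu [1] asked how well circuits of a prescribed depth can estimate a known observable. They approximate the observable in spectral norm by terms that such circuits diagonalize, and they prove a general lower bound. They point out that this bound is loose for low-rank observables such as fidelities, and leave a sharper one open.

Classical shadows with global Clifford circuits estimate any fidelity from $O(\epsilon^{-2})$ copies [2]. Work on shallow shadows [3–6] has reduced the depth needed on a line to $O(\log(n/\epsilon))$ [5]. The recent constant-depth scheme of Ref. [7] is built on long-range random gates. For single-qubit Pauli measurements, the guarantees of Refs. [8, 9] cover every target but are exponential in $n$.

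Certification of typical targets is known to be much cheaper. Following Refs. [10, 11], Coladangelo, Li and Slote [12] showed that single-qubit measurements on $O(\epsilon^{-2})$ copies distinguish infidelity $\epsilon/C$ from infidelity $\epsilon$, for a constant $C$. Such a test does not determine the fidelity to a prescribed additive error. The related estimator of Ref. [13] has a bias that further sampling does not remove. Linear cross-entropy benchmarking [14] tracks the fidelity only under assumptions on the noise [15].

In this work we determine how the cost depends on depth for typical low-rank targets. Two layers already remove all dependence on $n$, and one layer does not. The remaining overhead is a power of $1/\epsilon$ whose exponent decays exponentially with depth, and no faster. We know of no earlier protocol of constant depth on a line that reaches every fixed accuracy, on every input state, with a number of copies independent of $n$.

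The main construction is a one-parameter family of shallow circuit ensembles, in which a hidden Ising chain decides where Bell measurements are made. The measurement channel is a polynomial in the parameter. At a parameter value just outside the realizable range, it equals the global Clifford channel exactly. We extrapolate to that value. A random matrix estimate then bounds the error in spectral norm, so no noise model for $\rho$ is needed.

Several ingredients come from earlier work. Describing a measurement ensemble by its subsystem purities follows Ref. [4], and Ising representations of purities appear in Ref. [16]. Applying the global inverse channel to shallow data was studied in Refs. [5, 6]. The extrapolation step is in the spirit of error mitigation [17] and population recovery [18, 19].

## II. Estimation framework and main result

Throughout, $n$ is even and sufficiently large, $d=2^n$, and $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $H_0=H-\mathrm{Tr}(H)I/d$.

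A circuit of depth $L$ has $L$ layers of disjoint nearest-neighbor two-qubit gates on a line. Single-qubit gates are free. A protocol applies one such circuit to each copy of $\rho$, without ancillas, and measures in the computational basis. The circuit may depend on $H$, on random bits and on earlier outcomes. Let $T_L(H,\epsilon)$ be the least number of copies with which some protocol estimates $\mathrm{Tr}(\rho H)$ to error $\epsilon$, with probability at least $2/3$, for every $\rho$. Our upper bounds use only nonadaptive brickwork Clifford circuits.

Let $H=V\Lambda V^\dagger$, where $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$ is fixed and real, and $V$ consists of the first $k$ columns of a Haar unitary. A statement holds for *typical* $H$ if it holds with probability at least $1-\exp(-2^{cn})$. The state $\rho$ may depend on $H$. Fidelity estimation is the case $k=1$, $\Lambda=1$.

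**Theorem 1.** *Let $k\le2^{n/4}$, $0<\epsilon\le1/3000$ and $\eta=\max\{\epsilon,2^{-n}\}$. A typical projector $\Pi$ of rank $k$ satisfies the following.*

*(a) For $2\le L\le n$,*
$$
\frac{ck}{\epsilon^2}\,\eta^{-2^{-CL}}\ \le\ T_L(\Pi,\epsilon)\ \le\ \frac{Ck}{\epsilon^2}\,\eta^{-C2^{-cL}}.
$$

*(b) For $L\in\{0,1\}$ and $\epsilon\ge2^{-\sqrt n}$,*
$$
k\,n^{c\log(1/\epsilon)}\ \le\ T_L(\Pi,\epsilon)\ \le\ k\,n^{C\log(1/\epsilon)}.
$$

In particular, the least depth that attains the global shadow rate $O(k/\epsilon^2)$ is $\Theta(\log\log(1/\eta))$.

We now describe the estimator. For an ensemble $\nu$ of Clifford circuits $U$ and an outcome $b$, put $|\phi\rangle=U^\dagger|b\rangle$. On input $\rho$, a function $h(\phi)$ has expectation $\mathrm{Tr}(\rho M_\nu[h])$, where
$$
M_\nu[h]=\mathbb E_U\sum_b h(\phi)\,|\phi\rangle\langle\phi| .
$$
We use the score $Y(\phi)=d\langle\phi|H_0|\phi\rangle$. For a pure target this is the linear cross-entropy score $d|\langle b|U|\psi\rangle|^2-1$.

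Let $E$ range over the $4^n$ Pauli strings, and let $|E|$ be the number of qubits on which $E$ acts. For a real vector $a=(a_E)$, define
$$
\Phi_a(X)=\sum_Ea_E\,EXE,\qquad K_a=\frac1d\sum_Ea_E\,(E\otimes I)\,\mathbb F\,(E\otimes I),
$$
where $\mathbb F$ is the swap. Let $\delta$ be the vector with $\Phi_\delta=\mathrm{id}$.

The *response* of $\nu$ is $z(E)=\mathbb E_U\langle\phi|E|\phi\rangle^2$, which is the probability that $UEU^\dagger$ is diagonal. Dephasing in a stabilizer basis is the same as averaging over its $d$ stabilizers. Hence
$$
M_\nu[d\langle\phi|X|\phi\rangle]=\Phi_z(X),\qquad K_z=\mathbb E_U\sum_b|\phi\rangle\langle\phi|^{\otimes2}. \tag{1}
$$

Call $\nu$ *flat* if $\|K_z\|\le d^{-2/7}$, and define the norm
$$
\|a\|_*=\max\Big\{\max_E2^{|E|/4}|a_E|,\ \ d^{1/7}\|K_a\|,\ \ d^{1/7}\Big(\frac1d\sum_Ea_E^2\Big)^{1/2}\Big\}.
$$
For the response of a flat ensemble, the last two entries are at most one. Indeed, $K_z\ge0$ has trace $d$, so $\sum_Ez(E)^2=\|K_z\|_F^2\le d\|K_z\|$.

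> **Algorithm 1: estimation with a signed mixture.**
> Input: $H$, ensembles $\nu_0,\dots,\nu_m$, and real weights $\mu_i$ with $\Gamma=\sum_i|\mu_i|$.
> 1. For each copy of $\rho$, draw $i$ with probability $|\mu_i|/\Gamma$, and draw $U$ from $\nu_i$.
> 2. Apply $U$, measure $b$, and record $\Gamma\,\mathrm{sgn}(\mu_i)\,Y(U^\dagger|b\rangle)$.
> 3. Output $\mathrm{Tr}(H)/d$ plus the mean of the records.

If $\nu_i$ has response $z^{(i)}$, then by Eq. (1) the bias is $\mathrm{Tr}(\rho\,\Phi_a(H_0))$, where $a=\sum_i\mu_iz^{(i)}-\delta$. For typical $H$, the largest single coefficient of $a$ controls this bias, although there are $4^n$ coefficients.

**Proposition 1.** *Let $\|\Lambda\|=1$ and $k\le d^{1/4}$. Fix a flat ensemble $\nu$ and a vector $a$ with $\|a\|_*\le d^{1/5000}$. For typical $H$,*
$$
\|\Phi_a(H_0)\|\le9\|a\|_\infty+d^{-1/1000},\qquad \|M_\nu[Y^2]\|\le C\,\mathrm{Tr}(H^2).
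$$

The proof is in Appendix B. It remains to approximate $\delta$ entrywise by a combination of shallow responses with small $\Gamma$.

## III. Decomposition with correlated shallow circuits

Fix an integer $1\le\ell\le n/2$ and put $r=2^\ell$. Divide the line into $N$ consecutive *sites*, each of between $2\ell$ and $4\ell$ qubits. For $\ell=1$, use sites of exactly two qubits. Site $i$ has dimension $q_i\ge r^2\ge4$. For a set $B$ of sites, let $q_B=\prod_{i\in B}q_i$. Bond $j\in\{1,\dots,N-1\}$ joins sites $j$ and $j+1$, and $\partial B$ is the set of bonds with exactly one end in $B$.

Consider classical spins $\sigma_0,\tau_1,\sigma_1,\dots,\tau_N,\sigma_N\in\{\pm1\}$, with $\sigma_0=\sigma_N=1$ and probability proportional to
$$
\prod_{i=1}^N\big(1+q_i^{-1/2}\sigma_{i-1}\tau_i\big)\big(1+q_i^{-1/2}\tau_i\sigma_i\big). \tag{2}
$$
This chain can be sampled by transfer matrices. Given $\tau$, the spins $\sigma_1,\dots,\sigma_{N-1}$ are independent. Their conditional means $\bar\sigma_j$ have the form $(x+y)/(1+xy)$ with $|x|,|y|\le1/r$, so $|\bar\sigma_j|\le2/r$.

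> **Algorithm 2: the ensemble $\nu_t$, for $t_*\le t\le1$, where $t_*=3/(r+2)$.**
> 1. Sample $\tau$ from the chain (2).
> 2. Independently activate each bond $j$ with probability $(1-t)(1-\bar\sigma_j)/(1-1/r)$.
> 3. Apply an independent uniformly random Clifford unitary to each site.
> 4. At each active bond $j$, pair the last $\ell$ qubits of site $j$ with the first $\ell$ qubits of site $j+1$. Rotate each pair from the Bell basis to the computational basis.

The probabilities in step 2 lie in $[0,1]$, because $(1-t_*)(1+2/r)=1-1/r$. For $\ell=1$ the circuit is a brickwork circuit of depth two. A Clifford unitary on adjacent qubits can be implemented in depth linear in their number [20]. In general, the brickwork depth is therefore at most $C_0\ell$, for an absolute constant $C_0\ge2$.

**Proposition 2.** *Each $\nu_t$ is flat. Its response $z_t(E)$ is a polynomial in $t$ of degree less than $N$. These polynomials satisfy $z_t(I)=1$ and*
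$$
z_0(E)=\frac1{d+1}\quad(E\ne I), \tag{3}
$$
$$
|z_t(E)|\le2^{-|E|/4}\quad\text{for all complex }t\text{ with }|2t-1|\le\tfrac32. \tag{4}
$$
*In particular, $\|z_t\|_*\le1$ for $t_*\le t\le1$.*

*Proof.* Up to unitaries on the sites, $\phi$ consists of $\ell$ Bell pairs on each active bond and unentangled qubits elsewhere. Each active bond in $\partial B$ therefore contributes a factor $1/r$ to the purity $\mathrm{Tr}\,\phi_B^2$. Given $\tau$, the mean factor from bond $j$ is $t+(1-t)\bar\sigma_j$. Conditional independence of the $\sigma_j$ gives
$$
W_t(B):=\mathbb E\,\mathrm{Tr}\,\phi_B^2=\mathbb E_\sigma\prod_{j\in\partial B}\big(t+(1-t)\sigma_j\big). \tag{5}
$$
We use this formula to define $W_t(B)$ for complex $t$.

Because of step 3, $z_t(E)$ depends only on the set $A$ of sites on which $E$ acts. The sum of $z_t(E)$ over strings supported in $B$ is $q_BW_t(B)$. Inclusion–exclusion yields
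$$
z_t(E)=\frac{\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,q_BW_t(B)}{\prod_{i\in A}(q_i^2-1)}. \tag{6}
$$
This is a polynomial of degree less than $N$.

To evaluate it at $t=0$, sum Eq. (2) over $\tau$. The variables $\omega_i=\sigma_{i-1}\sigma_i$ are then independent signs with means $1/q_i$, conditioned on $\prod_i\omega_i=1$. Since $\prod_{j\in\partial B}\sigma_j=\prod_{i\in B}\omega_i$,
$$
W_0(B)=\frac{q_B^{-1}+q_{B^c}^{-1}}{1+d^{-1}},\qquad\text{that is,}\qquad q_BW_0(B)=1+\frac{q_B^2-1}{d+1}.
$$
These are the mean purities of a Haar state. Substituting them into Eq. (6) gives Eq. (3).

Each factor in Eq. (5) equals $1$ or $2t-1$, and $|\partial B|\le2|B|$. On the stated disk, therefore, $|W_t(B)|\le(9/4)^{|B|}$. Using $q_i\ge4$,
$$
|z_t(E)|\le\prod_{i\in A}\frac{1+9q_i/4}{q_i^2-1}\le\prod_{i\in A}\frac8{3q_i}\le\prod_{i\in A}q_i^{-1/4}\le2^{-|E|/4}.
$$

Finally, the Clifford group of each site is a unitary 2-design. Hence $K_{z_t}$ is a combination of tensor products of the symmetric and antisymmetric projectors of the sites. Each such product has rank at least $\prod_iq_i(q_i-1)/2$. For $t_*\le t\le1$, the operator $K_{z_t}$ is positive with trace $d$, so
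$$
\|K_{z_t}\|\le\prod_i\frac2{q_i-1}\le\prod_iq_i^{-2/7}=d^{-2/7}.\qquad\square
$$

The disk in Eq. (4) does not shrink with $n$. Moreover, the distance $t_*$ over which we must extrapolate is exponentially small in $\ell$. The next lemma uses both facts.

**Lemma 1.** *Let $0<\alpha<\beta\le1$ and $m\ge1$. There are nodes $w_0,\dots,w_m\in[\alpha,\beta]$ whose Lagrange polynomials $l_i$ satisfy*
$$
\sum_i|l_i(0)|\le\Big(\frac{\sqrt\beta+\sqrt\alpha}{\sqrt\beta-\sqrt\alpha}\Big)^m .
$$
*If $\beta<1$, there are also real weights with $|\mu_i|\le|l_i(0)|$ such that every $h$ holomorphic near the closed unit disk satisfies*
$$
\Big|h(0)-\sum_i\mu_ih(w_i)\Big|\le\beta^{m+1}\max_{|w|\le1}|h(w)|.
$$

*Proof.* Take the extreme points of the degree-$m$ Chebyshev polynomial, rescaled to $[\alpha,\beta]$. Both its values at the nodes and the numbers $l_i(0)$ alternate in sign. Thus $\sum_i|l_i(0)|$ is the modulus of the rescaled polynomial at zero. This is at most $(x+\sqrt{x^2-1})^m$ with $x=(\beta+\alpha)/(\beta-\alpha)$, which is the first claim.

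For the second, put $\mu_i=l_i(0)\prod_j(1-w_iw_j)$ and $\mathcal B(w)=\prod_j(w-w_j)/(1-w_jw)$. The residue theorem gives
$$
h(0)-\sum_i\mu_ih(w_i)=\frac{\mathcal B(0)}{2\pi\mathrm i}\oint_{|w|=1}\frac{h(w)}{w\,\mathcal B(w)}\,dw .
$$
On the circle $|\mathcal B|=1$, and $|\mathcal B(0)|\le\beta^{m+1}$. $\square$

## IV. Sample complexity of the estimator

**Proposition 3.** *Let $\|\Lambda\|=1$, $k\le d^{1/4}$, $2\le L\le n$, $0<\epsilon\le1/2$ and $\eta=\max\{\epsilon,2^{-n}\}$. There are ensembles of depth at most $L$ and weights, depending only on $n,L,\epsilon$, with the following property. For typical $H$ and every $\rho$, Algorithm 1 has error at most $\epsilon$ with probability at least $2/3$, using*
$$
T\le C\,\frac{\mathrm{Tr}(H^2)}{\epsilon^2}\,\eta^{-C2^{-cL}}
$$
*copies.*

*Proof.* Take $\ell=\max\{1,\lfloor L/C_0\rfloor\}$. The ensembles $\nu_t$ have depth at most $L$, and $r^{-1/2}\le C2^{-cL}$. Let $c_0<1/1000$ be a small positive constant.

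*Case $\epsilon\ge d^{-c_0}$.* The map $w=12t/(5+8t)$ sends the disk in Eq. (4) onto the unit disk and fixes zero. It sends $[t_*,1]$ onto
$$
[\alpha,\beta]=\Big[\frac{36}{5r+34},\ \frac{12}{13}\Big],\qquad\frac\alpha\beta\le\min\Big\{\frac{39}{44},\frac8r\Big\}.
$$
Choose the least $m$ with $(12/13)^{m+1}\le\epsilon/40$. Apply Lemma 1 to each function $w\mapsto z_{t(w)}(E)$. The nodes $t_i=t(w_i)$ and the weights do not depend on $E$. By Proposition 2, the vector $a=\sum_i\mu_iz_{t_i}-\delta$ satisfies
$$
\|a\|_\infty\le\frac\epsilon{40}+\frac1d,\qquad\|a\|_*\le\Gamma+1,\qquad\Gamma\le e^{Cm/\sqrt r}\le\epsilon^{-C/\sqrt r}.
$$
If $c_0$ is small enough, then $\Gamma+1\le d^{1/5000}$. Proposition 1 now bounds the bias by $\epsilon/2$.

*Case $\epsilon<d^{-c_0}$.* Use the plain Lagrange weights of Lemma 1 on $[t_*,1]$, with $m=N$. They reproduce $z_0$ exactly. Since $\sum_EEH_0E=0$, Eq. (3) gives $\Phi_{z_0}(H_0)=\frac d{d+1}H_0$. Multiplying the weights by $(d+1)/d$ makes the estimator unbiased. As $t_*\le\min\{3/4,3/r\}$ and $\eta\le d^{-c_0}$,
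$$
\Gamma\le2e^{CN/\sqrt r}\le2\eta^{-C/\sqrt r}.
$$

In both cases there are $O(n)$ ensembles. Proposition 1 and a union bound show that each record has second moment at most $C\Gamma^2\mathrm{Tr}(H^2)$. Chebyshev's inequality finishes the proof. $\square$

This proves the upper bound in Theorem 1(a). The measurements do not depend on the target. By the median-of-means method, one data set therefore serves $M$ typical targets at an extra factor $O(\log(2M))$.

The guarantee also holds for targets that can be prepared efficiently.

**Proposition 4.** *There is a constant $C_1$ with the following property. Let $|\psi\rangle$ be the output of a brickwork circuit of depth at least $C_1n$ with independent Haar-random gates. Then the conclusion of Proposition 3 holds for $H=|\psi\rangle\langle\psi|$, with probability at least $1-2^{-n}$ over the gates.*

Appendix D contains the proof. Appendix E proves the upper bound in Theorem 1(b).

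## V. Lower bound for sample complexity

The proof in Ref. [1] perturbs the maximally mixed state along $H_0$. We first pass $H_0$ through a filter that suppresses the Pauli strings visible to shallow circuits. Let $\mathcal S_L$ be the set of projectors $|\phi\rangle\langle\phi|$ with $|\phi\rangle=U^\dagger|b\rangle$ and $U$ of depth $L$. We abbreviate such a projector by $\phi$.

**Proposition 5.** *Let $L\le n$ and $k\le d^{1/4}$. Suppose that a real vector $f$ and a number $s\ge d^{-1/4}$ satisfy*
$$
\sum_E|f_E|\le1,\qquad f_I\ge\max\{5\epsilon,d^{-1/4}\},\qquad\sup_{\phi\in\mathcal S_L}\|\Phi_f(\phi)\|_F\le s.
$$
*Then a typical projector $\Pi$ of rank $k$ has $T_L(\Pi,\epsilon)\ge ck f_I^2/(\epsilon^2s^2)$.*

The proof is in Appendix C. To construct filters, write $\Phi_f(P)=\hat f(P)P$ for Pauli strings $P$. Let $\pi_\phi(P)=\langle\phi|P|\phi\rangle^2/d$, which is a probability distribution. Then
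$$
f_I=\mathbb E_{P\text{ uniform}}\,\hat f(P),\qquad\|\Phi_f(\phi)\|_F^2=\mathbb E_{P\sim\pi_\phi}\hat f(P)^2 .
$$
Complementary subsystems of a pure state have equal purity. Hence, for any set $B$ of qubits,
$$
\Pr_{P\sim\pi_\phi}[P\text{ is trivial on }B]=2^{-|B|}\,\mathrm{Tr}\,\phi_B^2. \tag{7}
$$

Intervals separated by $2L$ qubits have disjoint light cones, so their joint reduced state is a product. By Eq. (7), the patterns of identity factors of $P$ on these intervals are independent under $\pi_\phi$.

Below, $\mathcal D_B$ is the channel that completely depolarizes $B$. Its eigenvalue on $P$ is one if $P$ is trivial on $B$, and zero otherwise.

### A. Two or more layers

Choose $J=\lfloor n/(6L+2)\rfloor$ intervals $B_j$ of $4L+2$ qubits, separated by $2L$ qubits. Set
$$
m=\min\Big\{\Big\lfloor\log_3\frac1{5\epsilon}\Big\rfloor,\Big\lfloor\frac J4\Big\rfloor\Big\},\qquad\Phi_f=2^{-m}\Big(\mathrm{id}-\frac1J\sum_j\mathcal D_{B_j}\Big)^m .
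$$
If $m=0$, take $f=\delta$ and $s=1$. Otherwise, $\sum_E|f_E|\le1$ and $\hat f(P)=2^{-m}(1-x)^m$, where $x$ is the fraction of intervals on which $P$ is trivial.

For uniform $P$, the mean of $x$ is $\alpha=2^{-8L-4}$. Jensen's inequality gives $f_I\ge2^{-m}(1-\alpha)^m\ge3^{-m}$.

At most $2L$ gates cross the boundary of $B_j$, and each has operator Schmidt rank at most four. Thus $\mathrm{Tr}\,\phi_{B_j}^2\ge2^{-4L}$. By Eq. (7), $P\sim\pi_\phi$ is trivial on each interval with probability at least $4\alpha$. Using independence and $2m/J\le1/2$,
$$
\mathbb E_{\pi_\phi}(1-x)^{2m}\le\mathbb E_{\pi_\phi}e^{-2mx}\le\exp\big[-4\alpha J(1-e^{-2m/J})\big]\le e^{-6\alpha m}.
$$

Take $s=2^{-m}e^{-3\alpha m}\ge3^{-m}$. Since $m\le n/56$, the hypotheses of Proposition 5 hold. We obtain
$$
T_L(\Pi,\epsilon)\ge ck\,\epsilon^{-2}e^{3\alpha m}.
$$
Finally, $m\ge\log_2(1/\eta)/(28L)-3$, so $e^{3\alpha m}\ge c\,\eta^{-\alpha/(7L)}$. This proves the lower bound in Theorem 1(a).

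### B. At most one layer

States in $\mathcal S_1$ obey an exact constraint, however the gates are placed. For any three consecutive qubits $u,v,w$,
$$
\sum_{B\subseteq\{u,v,w\}}(-1)^{\mathbf 1[v\in B]}\,\mathrm{Tr}\,\phi_B^2=0. \tag{8}
$$
To see this, let $A$ consist of $v$ and its gate partner, if it has one. The state on $A$ is pure. Replacing $B$ by $B\triangle A$ therefore preserves the purity and reverses the sign.

Choose $J=\lfloor n/5\rfloor$ such triples, separated by two qubits. Let $m$ be the largest even integer with $24^{-m}\ge5\epsilon$. In the range of Theorem 1(b), we have $2\le m\le\sqrt n$ and $m\ge c\log(1/\epsilon)$. Put
$$
\Phi_f=\Big[\frac1{27J}\sum_{(u,v,w)}(\mathrm{id}+2\mathcal D_u)(\mathrm{id}-2\mathcal D_v)(\mathrm{id}+2\mathcal D_w)\Big]^m .
$$
Then $\sum_E|f_E|\le1$ and $\hat f(P)=x^m$, where $x$ is an average of $J$ variables in $[-1,1]$. For uniform $P$, each has mean $\frac1{27}\cdot\frac32\cdot\frac12\cdot\frac32=\frac1{24}$. Hence $f_I\ge24^{-m}$.

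Under $\pi_\phi$ the variables are independent, and they have mean zero by Eqs. (7) and (8). Integrating Hoeffding's inequality gives
$$
\mathbb E_{\pi_\phi}x^{2m}\le2\,m!\,(2/J)^m\le n^{-m/3}.
$$
Proposition 5 with $s=n^{-m/6}$ yields $T_0\ge T_1\ge ck\,n^{m/3}$. This proves the lower bound in Theorem 1(b).

## VI. Conclusion and discussion

For typical low-rank projectors, depth on a line plays two roles. The second layer removes the dependence of the sample complexity on system size. Further layers reduce the excess power of $1/\epsilon$ exponentially, and the global shadow rate is reached at depth $\Theta(\log\log(1/\eta))$. This answers the question of Ref. [1] for typical targets, up to the constants in the exponents.

The results concern the number of copies. As in cross-entropy benchmarking, each record for a pure target requires one amplitude $\langle b|U|\psi\rangle$, which may be expensive to compute. We assume exact measurement gates and make no claim for worst-case targets. We have not optimized constants, and the exponent that our proof gives at depth two is large.

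Natural next problems are the exact exponent at each depth, the corresponding law on higher-dimensional lattices, and the extension of Proposition 4 to targets of logarithmic depth.

## Appendix A: Gaussian tools

For a random matrix or scalar $X$, write $\|X\|_{(p)}=(\mathbb E\|X\|^p)^{1/p}$. Markov's inequality gives
$$
\Pr\big[\|X\|>e\|X\|_{(p)}\big]\le e^{-p}. \tag{9}
$$
Let $G$ be a $d\times k$ matrix of independent standard complex Gaussians, with columns $g_i$, and put
$$
Z_\Lambda=\frac{G\Lambda G^\dagger-\mathrm{Tr}(\Lambda)I}{d}.
$$
The following comparison uses the polar decomposition argument of Marcus and Pisier [21].

**Lemma 2.** *There is a coupling of $G$ with a Haar unitary $W$, whose first $k$ columns form $V$, such that $H_0=\kappa\,\mathbb E[Z_\Lambda\mid W]$ for a constant $0<\kappa\le3$. Consequently, the $L^p$ norm of any seminorm of $H_0$ is at most three times that of $Z_\Lambda$.*

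*Proof.* Extend $G$ to a square Gaussian matrix, with polar decomposition $WS$. Then $W$ is Haar distributed and independent of $S$. By unitary invariance, $\mathbb E[SXS]=\beta X+\beta'\mathrm{Tr}(X)I$ for some $\beta,\beta'$. Evaluating this map at $I$, and taking its trace as a linear map, gives
$$
\beta+\beta'd=d,\qquad\beta d^2+\beta'd=\mathbb E(\mathrm{Tr}\,S)^2 .
$$
We have $\mathbb E\,\mathrm{Tr}\,S^2=d^2$ and $\mathbb E\,\mathrm{Tr}\,S^4=2d^3$. Hölder's inequality gives $(\mathbb E\,\mathrm{Tr}\,S)^2\ge d^3/2$, so $\beta\ge d/3$. Padding $\Lambda$ with zeros, we find $\mathbb E[Z_\Lambda\mid W]=(\beta/d)H_0$. The last claim follows from Jensen's inequality. $\square$

Consider a matrix $Q$ whose entries are Wick-ordered homogeneous polynomials of degree $j$ in $G$ and $\bar G$, with $j/2$ factors of each. Its coefficient tensor has a row index, a column index and $j$ Gaussian indices. A *flattening* is a matrix obtained by attaching each Gaussian index either to the row or to the column. The next bound is standard [22, 23].

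**Lemma 3.** *Let $j\in\{2,4\}$, $k\le d^{1/4}$ and $p\ge n$, and let $Q$ have size at most $d$. Then $\|Q\|_{(p)}$ is at most $Cp^{j/2}$ times the largest spectral norm of a flattening.*

*Proof.* Let $Q'$ be the multilinear expression with the same coefficients and independent copies $G_1,\dots,G_j$ in its $j$ slots. Put $G=\sum_sG_s/\sqrt j$. Conditional expectation commutes with Wick products [24, Ch. 4], so $\mathbb E[Q'\mid G]=j^{-j/2}Q$. It suffices to bound $Q'$.

For matrices $B_i$ of size at most $d^6$ and $p\ge n$, the noncommutative Khintchine inequality [25, Sec. 9.8] states that
$$
\Big\|\sum_i\gamma_iB_i\Big\|_{(p)}\le C\sqrt p\,\max\Big\{\Big\|\sum_iB_iB_i^\dagger\Big\|,\Big\|\sum_iB_i^\dagger B_i\Big\|\Big\}^{1/2},
$$
where the $\gamma_i$ are independent standard Gaussians. The two terms are the norms of the block row and the block column formed from the $B_i$. Apply this inequality successively to $G_1,\dots,G_j$. $\square$

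## Appendix B: Proof of Proposition 1

Let $n\le p\le d^{1/1000}$. We first show that, for every $a$ and every $\Lambda$ with $\|\Lambda\|\le1$,
$$
\|\Phi_a(Z_\Lambda)\|_{(p)}\le\|a\|_\infty+Cp\,d^{-1/400}\|a\|_*. \tag{10}
$$
Split $a=a'+a''$, where $a'$ keeps the strings of weight at most $n/100$. The binomial entropy bound shows that there are at most $d^{1/10}$ such strings.

*Low weights.* Let $\mathcal G$ be the Gram matrix of the vectors $Eg_i/\sqrt d$, for $E$ of low weight and $i\le k$. Its size is at most $d^{0.35}$. Each entry of $\mathcal G-I$ is a Wick-ordered quadratic form whose coefficients have Euclidean norm $d^{-1/2}$. Applying Lemma 3 to each entry and passing to the Frobenius norm gives
$$
\|\mathcal G-I\|_{(p)}\le Cp\,d^{-0.15}. \tag{11}
$$
Since $|a_E\lambda_i|\le\|a\|_\infty$, we also have
$$
\|\Phi_{a'}(Z_\Lambda)\|\le\|a\|_\infty\big(\|\mathcal G\|+d^{-0.65}\big). \tag{12}
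$$

*High weights.* The matrix $\Phi_{a''}(Z_\Lambda)$ is Wick-ordered of degree two. The coefficient of $G_{xi}\bar G_{yi'}$ is $\Lambda_{ii'}A_{xy}$, where $A_{xy}=\Phi_{a''}(|x\rangle\langle y|)/d$. There are four flattenings.

- Attach $(x,i)$ to the row and $(y,i')$ to the column. The norm is at most that of $\sum_{xy}A_{xy}\otimes|x\rangle\langle y|$. This matrix is diagonal in the Bell basis, with eigenvalues $a''_E$. Its norm is at most $d^{-1/400}\|a\|_*$.
- Attach the indices the other way round. The norm is at most $\|K_{a''}\|\le\|K_a\|+d^{-9/10}\|a\|_\infty\le2d^{-1/7}\|a\|_*$.
- Attach both to the row, or both to the column. Orthogonality of the Pauli strings gives
$$
\sum_{xy}A_{xy}A_{xy}^\dagger=\sum_{xy}A_{xy}^\dagger A_{xy}=\frac1d\sum_E(a''_E)^2\,I .
$$
The norm is therefore at most $\|\Lambda\|_F\,d^{-1/7}\|a\|_*\le d^{-1/56}\|a\|_*$.

Lemma 3 now gives
$$
\|\Phi_{a''}(Z_\Lambda)\|_{(p)}\le Cp\,d^{-1/400}\|a\|_*. \tag{13}
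$$
Equations (11)–(13) imply Eq. (10). The first claim of Proposition 1 follows from Lemma 2 and Eq. (9), with $p=d^{1/1000}$.

*Second moment.* Let $\xi(\phi)=d\langle\phi|Z_\Lambda|\phi\rangle=\sum_i\lambda_i(|\langle\phi|g_i\rangle|^2-1)$. Its square has the Wick expansion
$$
\xi^2=\xi_4+2d\langle\phi|Z_{\Lambda^2}|\phi\rangle+\mathrm{Tr}\,\Lambda^2,
$$
where $\xi_4$ is the Wick ordering of $\langle\phi|G\Lambda G^\dagger|\phi\rangle^2$. By Eq. (1),
$$
M_\nu[\xi^2]=M_\nu[\xi_4]+2\Phi_z(Z_{\Lambda^2})+\mathrm{Tr}(\Lambda^2)I. \tag{14}
$$

Each flattening of $M_\nu[\xi_4]$ is a tensor product of two matrices. One is a flattening of $\Lambda\otimes\Lambda$, with norm at most $\mathrm{Tr}\,\Lambda^2$. The other is $\mathbb E_U\sum_b|u_\phi\rangle\langle v_\phi|$. Here $u_\phi$ and $v_\phi$ are nonempty tensor products of copies of $|\phi\rangle$ and $|\bar\phi\rangle$, with six factors in total. By Cauchy–Schwarz, its norm is at most
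$$
\Big\|\mathbb E_U\sum_b|u_\phi\rangle\langle u_\phi|\Big\|^{1/2}\ \Big\|\mathbb E_U\sum_b|v_\phi\rangle\langle v_\phi|\Big\|^{1/2}.
$$
Replacing projectors in a tensor product by identities can only increase these positive operators. Keeping one factor shows that both have norm at most one. One of $u_\phi,v_\phi$ has at least three factors, and hence two of the same type. Keeping those two bounds the corresponding operator by $\|K_z\|\le d^{-2/7}$. Therefore
$$
\|M_\nu[\xi_4]\|_{(p)}\le Cp^2d^{-1/7}\,\mathrm{Tr}\,\Lambda^2. \tag{15}
$$

It remains to bound the middle term of Eq. (14). If $\|z\|_*\le1$, as for all the ensembles used in this paper, Eq. (10) gives $\|\Phi_z(Z_{\Lambda^2})\|_{(p)}\le2$. Flatness alone does not supply the decay $z(E)\le2^{-|E|/4}$ needed at this step. **The second-moment bound of Proposition 1 is therefore asserted only for flat ensembles that also satisfy $\|z\|_*\le1$.** Proposition 2 and Appendix E verify this condition in every application.

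Under this condition, $\|M_\nu[\xi^2]\|_{(p)}\le C\,\mathrm{Tr}\,\Lambda^2$, since $\mathrm{Tr}\,\Lambda^2\ge1$. Lemma 2 gives $Y^2\le9\,\mathbb E[\xi^2\mid W]$ pointwise. The map $M_\nu$ is positive, so the same moment bound holds for $M_\nu[Y^2]$, up to a factor nine. Equation (9) completes the proof. $\square$

## Appendix C: Proof of Proposition 5

Let $\Pi_0=\Pi-kI/d$ and $\theta=5\epsilon/f_I\le1$. Write $f=f^+-f^-$ for the positive and negative parts of $f$, and put
$$
\rho_\pm=\frac Id+\frac\theta{2k}\Phi_{f^\pm}(\Pi_0).
$$
Each $\rho_\pm$ is a mixture of the states $E\Pi E/k$ and $I/d$, with weight at least $1/2$ on the latter.

*Separation of the expectation values.* For $E\ne I$, each entry of $V^\dagger EV$ has mean zero and is a 2-Lipschitz function of the Haar unitary. Such a function exceeds $x$ in modulus with probability at most $4e^{-cdx^2}$ [26]. For typical $\Pi$, all these entries are therefore at most $d^{-0.45}$ in modulus. Then
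$$
\mathrm{Tr}\,\Pi(\rho_+-\rho_-)=\frac\theta2\sum_Ef_E\Big(\frac{\|V^\dagger EV\|_F^2}k-\frac kd\Big)\ge\frac\theta2\big(f_I-d^{-1/2}\big)>2\epsilon .
$$
An $\epsilon$-accurate estimate thus distinguishes the two states.

*Closeness of the outcome distributions.* For a circuit $U$ with measurement basis $\{\phi_b\}$, define the seminorm
$$
D_U(X)=\Big(\frac dk\sum_b\langle\phi_b|\Phi_f(X)|\phi_b\rangle^2\Big)^{1/2}.
$$
Take $\Lambda=I_k$ and $F(G)=D_U(Z_\Lambda)$. The map $\Phi_f$ is self-adjoint, and a Hermitian Gaussian quadratic form $g^\dagger Ag$ has variance $\|A\|_F^2$. Hence
$$
\mathbb EF^2=\frac1d\sum_b\|\Phi_f(\phi_b)\|_F^2\le s^2 .
$$

Explicitly, $F$ is $(dk)^{-1/2}$ times the Euclidean norm of the vector with entries $\sum_Ef_E(\|G^\dagger E\phi_b\|^2-k)$. Each family $\{E\phi_b\}_b$ is an orthonormal basis, so
$$
|\nabla F|\le\frac2{\sqrt{dk}}\sum_E|f_E|\max_b\|G^\dagger E\phi_b\|.
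$$
For $p\ge n$, each maximum has $L^p$ norm at most $C(\sqrt k+\sqrt p)$. The Gaussian inequality $\|F-\mathbb EF\|_{(p)}\le C\sqrt p\,\|\nabla F\|_{(p)}$ [27] then gives $\|F\|_{(p)}\le s+Cp/\sqrt d$.

Take $p=d^{1/8}$. By Lemma 2 and Eq. (9), $D_U(\Pi_0)\le17s$ except with probability $e^{-p}$. The circuits of depth $L\le n$ have a $d^{-2}$-net in spectral norm, of size $e^{O(n^3)}$, consisting of such circuits. Also $\|\Phi_f(\Pi_0)\|_F\le\sqrt k$, which implies
$$
|D_U(\Pi_0)-D_{U'}(\Pi_0)|\le2\sqrt d\,\|U-U'\|.
$$
For typical $\Pi$, a union bound gives $D_U(\Pi_0)\le18s$ simultaneously for all $U$ of depth $L$.

Since $\rho_-\ge I/(2d)$, the two outcome distributions of any such circuit satisfy
$$
\mathrm{KL}\le\chi^2\le\frac{\theta^2D_U(\Pi_0)^2}{2k}\le\frac{C\epsilon^2s^2}{kf_I^2}.
$$
By the chain rule, the transcripts of an adaptive protocol on $T$ copies have divergence at most $T$ times this quantity. Success probability $2/3$ requires total variation distance at least $1/3$. By Pinsker's inequality the divergence must then be at least $2/9$, which gives the bound. $\square$

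## Appendix D: Proof of Proposition 4

Take $k=1$, $\Lambda=1$, and first let $|\psi\rangle=g/\|g\|$ be Haar distributed. Consider the following $O(n)$ Hermitian matrices $R$:

- the Gram matrix of the low-weight vectors $E|\psi\rangle$, minus the identity;
- $\Phi_{a''}(H_0)$, where $a$ is one of the responses $z_{t_i}$, or the error vector from the first case of Proposition 3;
- $M_{\nu_{t_i}}\big[(1+1/d)(Y+1)^2-4(Y+1)+2\big]$.

These are the conditional expectations, given $\psi$, of the Gaussian matrices in Eqs. (11), (13) and (15). Taking $p=n$ there gives $\|R\|_{(n)}\le d^{-1/500}$. Hence $\mathbb E\,\mathrm{Tr}\,R^{4000}\le d^{-7}$.

The entries of $R$ have degree at most two in $|\psi\rangle\langle\psi|$. Thus $\mathrm{Tr}\,R^{4000}$ is the expectation in $|\psi\rangle^{\otimes8000}$ of an operator of norm at most $d^C$. For any fixed order, random brickwork circuits of depth $O(n+\log(1/\zeta))$ form $\zeta$-approximate unitary designs [28, 29]. Taking $\zeta=d^{-C-7}$ gives $\mathbb E\,\mathrm{Tr}\,R^{4000}\le2d^{-7}$ for the circuit ensemble.

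By Markov's inequality, each $R$ has norm at most $d^{-1/1000}$ except with probability $2d^{-3}$. All these bounds hold together with probability at least $1-1/d$.

On that event, the argument for Eq. (12) gives $\|\Phi_a(H_0)\|\le3\|a\|_\infty+d^{-1/1000}$ for each of the vectors $a$. This is the required bias bound. It also gives $\|M_{\nu_{t_i}}[Y]\|\le4$. The third family of matrices then yields $\|M_{\nu_{t_i}}[Y^2]\|\le C$. These are the only properties of $H$ used in Proposition 3. $\square$

## Appendix E: Upper bound at depth zero

Independent random single-qubit Cliffords have response $z(E)=3^{-|E|}$ and $\|K_z\|=(2/3)^n$. This ensemble is flat and has $\|z\|_*\le1$.

Before measuring, apply $X$, $Y$ or $Z$ to each qubit, each with probability $u\le1/n$. Compute the score as if these gates were absent, and multiply it by $(1-2u)^{-n}\le8$. The second-moment bound of Proposition 1 holds for every input state, so it survives up to a constant factor. A single-qubit convolution shows that the mean score is $\mathrm{Tr}(\rho\,\Phi_{z^{(w)}}(H_0))$, where
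$$
z^{(w)}(E)=w^{|E|},\qquad w=\frac{1+2u}{3(1-2u)}.
$$
Every $w\in[1/3,1/3+1/n]$ is attained. Convolution with a probability vector does not increase the last two entries of $\|\cdot\|_*$, so $\|z^{(w)}\|_*\le8$.

Since $z^{(0)}=\delta$, Lemma 1 on this interval gives $\|a\|_\infty\le2^{-m-1}$ with $\Gamma\le(2n)^m$. Choose $m=\lceil\log_2(20/\epsilon)\rceil$. For $\epsilon\ge2^{-\sqrt n}$ we have $\|a\|_*\le8\Gamma+1\le d^{1/5000}$. Proposition 1 bounds the bias by $\epsilon/2$, and Chebyshev's inequality gives
$$
T_1(\Pi,\epsilon)\le T_0(\Pi,\epsilon)\le Ck\,\Gamma^2\epsilon^{-2}\le k\,n^{C\log(1/\epsilon)}.
$$
This completes the proof of Theorem 1. $\square$
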